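\documentclass[twoside]{article}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cH}{\mathcal H}
\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\large\bf\noindent Exactly Optimal Sequential Multiple Hypothesis Tests with Control Variables: an Orthocenter Criterion for Wiener Regression and a Wald--Wolfowitz Theorem for Scanning}

\vspace{8mm}
\small

A Wiener process is observed whose drift depends on a control variable and on which of $k$ simple hypotheses is true. We minimize a weighted sum of the average sample numbers under bounds on the error probabilities. We prove an inequality for triples of hypotheses, complementing Wald's inequality for pairs, and obtain exact solutions in closed form.

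Let the probability of accepting $H_j$ be at most $\alpha_j$ under every other hypothesis. Consider linear regression with controls in the unit ball and affinely independent parameter values $\theta_1,\dots,\theta_k$. The test which always examines the most likely hypothesis against the rest is optimal for weights $c_1,\dots,c_k$ if and only if $\sum c_i\theta_i$ is the orthocenter of the simplex of hypotheses. When the orthocenter is the vertex $\theta_1$, we also minimize the average sample number under $H_1$ for general matrices of error levels.

For the scanning of $k$ channels of arbitrary strengths, we find all the weights for which the same test is optimal at all levels $\alpha_j$. For equal strengths it minimizes simultaneously every sum of $k-1$ of the average sample numbers, which for $k=2$ is the Wald--Wolfowitz theorem. This last property is also proved in discrete time, for symmetric binary responses and a cyclic version of the test.

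\smallskip\noindent{\sl Keywords:} sequential analysis, multiple hypotheses, control variable, regression experiment, average sample number, Wald's inequality, Wald--Wolfowitz theorem, orthocentric simplex

\smallskip\noindent{\sl AMS Subject Classification:} 62L10, 62L05, 62L15, 60G40, 93E20

\normalsize

\section{INTRODUCTION. PROBLEM SET-UP.}\label{s1}

Let an experimenter choose, at each moment $t$, a value $X_t$ of a control variable, and observe a response $Y_t$. There are $k\ge2$ simple hypotheses, and under $H_i$
\begin{equation}\label{model}
dY_t=m_i(X_t)\,dt+dW_t,
\end{equation}
where $W$ is a standard Wiener process and the $m_i$ are known bounded measurable functions. At some moment the experiment is stopped and one hypothesis is accepted. Our aim is to find explicitly the procedures which do this fastest for given error probabilities.

For two hypotheses and no control, the sequential probability ratio test minimizes both average sample numbers \cite{WW,DKW}. For $k$ hypotheses with control, Novikov \cite{Nov} characterized the optimal discrete-time procedures by a recursion depending on Lagrange multipliers, with normal regression as his example. The recursion gives neither the multipliers for prescribed levels nor a formula for the minimum. Most explicit results are asymptotic, for vanishing error probabilities: see Chernoff \cite{Ch}, Keener \cite{Ke}, Lalley and Lorden \cite{LL}, Peng and Cheng \cite{PC} and, without control, Lorden \cite{Lo}.

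The closest exact results concern the search for a signal in one of $k$ identical channels. Posner and Rumsey \cite{PR} and Zigangirov \cite{Zi} studied the rule ``follow the leader'', which observes the most probable channel, and computed its mean duration. Ernst, Rogers and Zhou \cite{ERZ} showed that it can fail to be optimal for a non-uniform prior. Its optimality for the uniform prior was recently established in \cite{Yes}, where certain other sets of controls are also admitted; for a fixed horizon see \cite{Fix}. Our leader test adapts this rule to unequal signals and unequal error levels. We claim no novelty for the fully symmetric case, in which signals, weights and levels are all equal.

Let us define a (randomized) procedure, as usual in continuous time, through a reference measure. It consists of a filtered probability space $(\Omega,(\mathcal F_t),P)$ carrying an $(\mathcal F_t)$-Wiener process $B$, a progressive control $X$, a bounded progressive process $b$, a stopping time $\tau\ge0$, and an $\mathcal F_\tau$-measurable decision $d\in\{1,\dots,k\}$. The response and the likelihoods are given by
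\[
dY_t=b_t\,dt+dB_t,\qquad dZ^i_t=Z^i_t\,(m_i(X_t)-b_t)\,dB_t,\qquad Z_0=\one=(1,\dots,1).
\]
By Girsanov's theorem, (\ref{model}) holds under the measure $P_i$ with density $Z^i_t$ on $\mathcal F_t$. The process $b$ only fixes the reference measure. We write $E_i\int_0^\tau h_t\,dt$ for $E\int_0^\tau Z^i_th_t\,dt$, and put
\[
\alpha_{ij}=E[Z^i_\tau;\ \tau<\infty,\ d=j],\qquad \beta_i=\sum_{j\ne i}\alpha_{ij},\qquad N_i=E_i\tau .
\]
Thus $\alpha_{ij}$ is the probability of accepting $H_j$ under $H_i$, and $N_i$ is the average sample number. As in \cite{Nov}, we admit only procedures which terminate under every hypothesis: $\sum_j\alpha_{ij}=1$ for all $i$.

For weights $c_i\ge0$ with $\sum c_i=1$ let $N_c=\sum c_iN_i$, where $0\cdot\infty=0$. The two problems of \cite{Nov}, in their weighted form, are the following.
\begin{description}
\item[Problem I.] Minimize $N_c$ subject to $\alpha_{ij}\le\bar\alpha_{ij}$ for all $i\neq j$.
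\item[Problem II.] Minimize $N_c$ subject to $\beta_i\le\bar\beta_i$ for all $i$.
\end{description}
Here $\bar\alpha_{ij}>0$, $\sum_{j\ne i}\bar\alpha_{ij}<1$ and $0<\bar\beta_i<1$. We speak of {\em column levels} when the constraints of Problem I are
\begin{equation}\label{col}
\alpha_{ij}\le\alpha_j\quad(i\ne j),\qquad\text{where }\alpha_j>0,\quad \gamma=1-\sum_j\alpha_j>0 .
\end{equation}
For such levels let
\begin{equation}\label{uv}
\rho_j=1+\frac{\gamma}{\alpha_j},\qquad u_j=(\alpha_j+\gamma)\log\rho_j-\gamma,\qquad v_j=\gamma-\alpha_j\log\rho_j .
\end{equation}

We say that a control $x_j$ {\em isolates} $H_j$ if
\begin{equation}\label{iso}
m_j(x_j)-m_i(x_j)=a_j>0\quad\text{for all }i\ne j,
\end{equation}
and we write $r_j=a_j^{-2}$. Let $T_j$ be the time for which $x_j$ is used before stopping. Two experiments will be studied.

In the {\em regression experiment}, $m_i(x)=\langle\theta_i,x\rangle$, the control is any vector with $|x|\le1$, and $\theta_1,\dots,\theta_k$ are affinely independent. Here $x_j$ is the unit vector along the altitude to the vertex $\theta_j$ of the simplex $\theta_1\dots\theta_k$, and $a_j$ is the length of this altitude. A point lying on all the altitudes is called an {\em orthocenter}.

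In the {\em scanning experiment}, the only controls are $x_1,\dots,x_k$ satisfying (\ref{iso}). For instance, $x_j$ may be the observation of channel $j$, which carries a signal of strength $a_j$ under $H_j$ and no signal otherwise.

Section \ref{s2} contains lower bounds for the general model (\ref{model}), including the inequality for three hypotheses. In Section \ref{s3} we construct the tests which attain them. In Section \ref{s4} we derive necessary conditions for the optimality of the leader test. The main results are in Section \ref{s5}: the orthocenter criterion for column levels (Theorem \ref{tortho}), the solution of both problems for $N_1$ when $\theta_1$ is the orthocenter (Theorem \ref{tvertex}), and the Wald--Wolfowitz theorem for scanning (Theorem \ref{tscan} and Corollary \ref{cww}). Section \ref{s6} treats discrete time and gives an example.

\section{LOWER BOUNDS FOR THE AVERAGE SAMPLE NUMBERS}\label{s2}

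\subsection{Three Functions of the Likelihoods}

For a $C^2$ function $F$ on the open positive orthant, homogeneous of degree one, let
\[
\cH F(z;\delta)=\sum_{i,j}z_iz_jF_{ij}(z)\,\delta_i\delta_j ,
\]
where the subscripts of $F$ denote partial derivatives. By Euler's identity, this form does not change when the same constant is added to all $\delta_i$. Define
\[
D(z_1,z_2)=z_1\log\frac{z_1}{z_2}-z_1+z_2,\qquad \Psi(z_1,z_2)=D(z_1\wedge z_2,\,z_1\vee z_2).
\]

\begin{lemma}\label{l1}
The functions $D$ and $\Psi$ are non-negative, convex, homogeneous and $C^2$, with
\[
\cH D=z_1(\delta_1-\delta_2)^2,\qquad \cH\Psi=(z_1\wedge z_2)(\delta_1-\delta_2)^2 .
\]
Both increase when the larger argument increases or the smaller one decreases. Moreover, $D\ge\Psi$.
\end{lemma}

\begin{proof}
The assertions about $D$ follow from $D(z,z)=0$, $D_1=\log(z_1/z_2)$ and $D_2=1-z_1/z_2$. The difference
\[
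D(z_1,z_2)-D(z_2,z_1)=(z_1+z_2)\log(z_1/z_2)-2(z_1-z_2)
\]
vanishes on the diagonal together with its first and second derivatives, and it is non-negative for $z_1\ge z_2$. This gives the rest.
\end{proof}

The next function is our main tool. Let
\[
\varphi(z_2;z_1,z_3)=2D(z_2,z_1)+2D(z_2,z_3)-z_2\log\frac{z_1}{z_2}\,\log\frac{z_3}{z_2},
\]
and let $\Phi(z_1,z_2,z_3)$ be the symmetric function equal to $\varphi(z_2;z_1,z_3)$ when $z_2$ is the {\em median} of the three arguments.

\begin{lemma}\label{l2}
The function $\Phi$ is homogeneous and $C^2$, $\Phi(1,1,1)=0$, and
\begin{gather}
\cH\Phi(z;\delta)\le z_1(\delta_2-\delta_3)^2+z_2(\delta_3-\delta_1)^2+z_3(\delta_1-\delta_2)^2,\label{phi1}\\
\Phi(z)\ge\Psi(z_1,z_2)+\Psi(z_2,z_3)+\Psi(z_3,z_1).\label{phi2}
\end{gather}
\end{lemma}

\begin{proof}
Homogeneity and the value at $(1,1,1)$ are clear. Let $z=(e^s,1,e^{-t})$. Then
\[
\varphi(z_1;z_2,z_3)-\varphi(z_2;z_1,z_3)=t\big[(2-s)e^s-2-s\big]+\big[(4s-s^2-6)e^s+6+2s\big].
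\]
Both brackets are $O(s^3)$ as $s\to0$. So, wherever two arguments can serve as the median, the corresponding smooth expressions agree together with their first and second derivatives. Hence $\Phi$ is $C^2$.

By symmetry we may now suppose that $s,t\ge0$. Put $\xi=\delta_1-\delta_2$ and $\eta=\delta_3-\delta_2$. Differentiating $\varphi(1;z_1,z_3)$ in $z_1$ and $z_3$, we obtain
\[
\cH\Phi=(2-t)\xi^2-2\xi\eta+(2+s)\eta^2=(1+s)\eta^2+(\xi-\eta)^2+(1-t)\xi^2 .
\]
Since $1+s\le z_1$ and $1-t\le z_3$, this proves (\ref{phi1}).

Finally, $\Phi=2D(1,z_1)+2D(1,z_3)+st$, while the right-hand side of (\ref{phi2}) is
\[
D(1,z_1)+D(z_3,1)+D(z_3,z_1)=2D(1,z_1)+2D(z_3,1)+s(1-e^{-t}).
\]
It remains to use $D(1,z_3)\ge D(z_3,1)$ and $t\ge1-e^{-t}$.
\end{proof}

\subsection{Inequalities for Two and for Three Hypotheses}

For any procedure let
\[
J_i(j,l)=\frac12E_i\int_0^\tau\big(m_j(X_t)-m_l(X_t)\big)^2dt .
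\]
This is the information for distinguishing $H_j$ from $H_l$ which is collected when $H_i$ is true.

\begin{theorem}\label{t1}
For any procedure satisfying (\ref{col}) and any distinct $i,j,l$,
\begin{gather}
J_i(i,j)\ge u_i+v_j,\label{pair}\\
J_i(j,l)+J_j(l,i)+J_l(i,j)\ge2(v_i+v_j+v_l).\label{triple}
\end{gather}
In the scanning experiment, in addition,
\begin{equation}\label{edge}
\tfrac12\big(a_j^2E_iT_j+a_i^2E_jT_i\big)\ge v_i+v_j .
\end{equation}
\end{theorem}

\begin{proof}
Let $F\ge0$ be homogeneous and $C^2$, with $F(\one)=0$ and $\cH F\le U$ for some $U\ge0$. By It\^o's formula, $F(Z_t)-\frac12\int_0^t\cH F(Z_s;m(X_s))\,ds$ is a local martingale, where $m=(m_1,\dots,m_k)$. Localization and Fatou's lemma give
\begin{equation}\label{ito}
\frac12E\int_0^\tau U(Z_t;m(X_t))\,dt\ \ge\ E[F(Z_\tau);\ \tau<\infty].
\end{equation}

Each column of the matrix $(\alpha_{ij})$ is either positive or zero, because $Z>0$. For $F=D$ or $F=\Psi$, Jensen's inequality on the events $\{\tau<\infty,\ d=n\}$ gives
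\begin{equation}\label{jensen}
E[F(Z^i_\tau,Z^j_\tau);\ \tau<\infty]\ge\sum_nF(\alpha_{in},\alpha_{jn}),
\end{equation}
where zero columns are omitted. By (\ref{col}), $\alpha_{nn}\ge\alpha_n+\gamma$ for all $n$. Also $u_n=D(\alpha_n+\gamma,\alpha_n)$ and $v_n=D(\alpha_n,\alpha_n+\gamma)$. Let us keep only the terms $n=i$ and $n=j$ and use the monotonicity in Lemma \ref{l1}. We see that the right-hand side of (\ref{jensen}) is at least $u_i+v_j$ for $F=D$, and at least $v_i+v_j$ for $F=\Psi$.

Now (\ref{ito}) for $D(z_i,z_j)$ gives (\ref{pair}). For $\Phi(z_i,z_j,z_l)$ it gives (\ref{triple}), by (\ref{phi1}) and (\ref{phi2}). For $\Psi(z_i,z_j)$ it gives (\ref{edge}), since in the scanning experiment
\[
(z_i\wedge z_j)\big(m_i(x)-m_j(x)\big)^2\le z_ia_j^2I_{\{x=x_j\}}+z_ja_i^2I_{\{x=x_i\}}.\qedhere
\]
\end{proof}

Inequality (\ref{pair}) is Wald's \cite{Wa}; see \cite{Si} for several hypotheses. The bound by the smaller of two likelihoods, used for (\ref{edge}), is in the spirit of Feldman's two-armed bandit \cite{Fe}. We know of no earlier form of (\ref{triple}).

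Let $\Var_c(\delta)=\sum_{j<l}c_jc_l(\delta_j-\delta_l)^2$ be the variance of $\delta$ with respect to $c$.

\begin{corollary}\label{c1}
Let all $c_i>0$, and let $\Var_c(m(x))\le1/\kappa$ for all $x$, where $\kappa>0$. Then any procedure satisfying (\ref{col}) has
\begin{equation}\label{bound}
N_c\ge2\kappa\sum_jc_j(1-c_j)\big(c_ju_j+(1-c_j)v_j\big).
\end{equation}
\end{corollary}

\begin{proof}
We have $N_c/(2\kappa)\ge\sum_ic_i\sum_{j<l}c_jc_lJ_i(j,l)$, and the last sum equals
\[
\sum_{i\ne j}c_i^2c_jJ_i(i,j)+\sum_{i<j<l}c_ic_jc_l\big(J_i(j,l)+J_j(l,i)+J_l(i,j)\big).
\]
Apply (\ref{pair}) and (\ref{triple}). The coefficient of $u_j$ is $c_j^2(1-c_j)$, and that of $v_j$ is $c_j(\sum_{i\ne j}c_i)^2$.
\end{proof}

\section{CONTROL AND STOPPING}\label{s3}

\subsection{The Leader Test}

Let isolating controls $x_1,\dots,x_k$ be available. The {\em leader test} uses $x_j$ while $H_j$ has the largest likelihood. The other $k-1$ likelihoods remain equal to each other. The test stops and accepts $H_j$ when $Z^j$ is $\rho_j$ times their common value.

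Ties occur infinitely often, so a construction is needed. We use Walsh's Brownian motion on $k$ rays with probabilities $\pi_j=a_j^{-1}/\sum_la_l^{-1}$, started at the origin. Let $R_t$ be its distance from the origin and $K_t$ the number of its ray, with $K_t=1$ at the origin. We need the following known facts \cite{BPY,FS}. The process is strong Markov. In its filtration there are a Wiener process $B$ and a continuous non-decreasing process $\Lambda$, increasing only when $R=0$, such that
\begin{equation}\label{walsh}
R_tI_{\{K_t=j\}}=\int_0^tI_{\{K_s=j\}}\,dB_s+\pi_j\Lambda_t,\qquad j=1,\dots,k .
\end{equation}
On $\{K_t=j\}$ put $X_t=x_j$ and $b_t=m_j(x_j)-a_j/2$. Let $\ell^j_t=a_jR_tI_{\{K_t=j\}}$. Stop when $\ell^j=\log\rho_j$ for some $j$, and accept that $H_j$.

\begin{theorem}\label{t2}
The leader test terminates under every hypothesis and has $\alpha_{ij}=\alpha_j$ for $i\ne j$. Moreover, $E_jT_j=2r_ju_j$ and $E_iT_j=2r_jv_j$ for $i\ne j$, so that
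\begin{equation}\label{asn}
N_i=2r_iu_i+2\sum_{j\ne i}r_jv_j .
\end{equation}
It attains equality in all of (\ref{pair}), (\ref{triple}) and (\ref{edge}).
\end{theorem}

\begin{proof}
On $\{K_t=j\}$ we have $m_i(X_t)-b_t=a_jI_{\{i=j\}}-a_j/2$, whose square does not depend on $i$. Since $a_i\pi_i$ does not depend on $i$ either, (\ref{walsh}) gives
\[
\log(Z^i_t/Z^j_t)=\ell^i_t-\ell^j_t .
\]
Take the $P_i$-expectation at $\tau\wedge t$ and let $t\to\infty$. We get $J_i(i,j)\le\log\rho_i$ for all $j\ne i$. Hence $N_i<\infty$, and the test terminates.

On $\{d=j\}$ we have $Z^j_\tau=\rho_jZ^i_\tau$ for all $i\ne j$. So $\alpha_{ij}=\alpha'_j$ does not depend on $i\ne j$, and $\alpha_{jj}=\rho_j\alpha_j'$. The row sums give $(\rho_i-1)\alpha'_i=1-\sum_j\alpha'_j$ for all $i$. The only solution is $\alpha'_j=\alpha_j$.

Under $P_i$, on $\{K_t=j\}$, the process $\ell^j$ has variance rate $a_j^2$. Its drift is $a_j^2/2$ if $i=j$, and $-a_j^2/2$ otherwise. Apply It\^o's formula to $f(\ell^j)$, with $f(s)=e^{-s}-1+s$ in the first case and $f(s)=e^s-1-s$ in the second. The term with $\Lambda$ vanishes because $f'(0)=0$. We obtain
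\[
\tfrac12a_j^2E_iT_j=\alpha_{ij}f(\log\rho_j),
\]
which is $u_j$ in the first case and $v_j$ in the second. The last assertion follows from $J_i(j,l)=\frac12(a_j^2E_iT_j+a_l^2E_iT_l)$.
\end{proof}

\subsection{Tests Along a Segment}

In the regression experiment, let $g_j$ be the gradient of the $j$-th barycentric coordinate on the affine hull of $\theta_1,\dots,\theta_k$. Then $\sum g_j=0$ and $\langle g_j,\theta_i-\theta_l\rangle=I_{\{i=j\}}-I_{\{l=j\}}$. Put
\[
Q_{ij}=\langle g_i,g_j\rangle,\qquad Q(\delta)=\Big|\sum_j\delta_jg_j\Big|^2 .
\]
We have $x_j=g_j/|g_j|$ and $r_j=Q_{jj}$, and $Q$ vanishes only on constant vectors. The projection of $x$ onto the span of the $g_j$ is $\sum_jm_j(x)g_j$. Therefore
\begin{equation}\label{Q}
Q(m(x))\le1\ \text{ for }|x|\le1,\qquad Q(m(x_j))=1 .
\end{equation}

Let $G(z;w)=\langle c,z\rangle\,Q(w_1/z_1,\dots,w_k/z_k)$. For the $j$-th coordinate vector $e_j$,
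\[
G(z;e_j)=r_j\langle c,z\rangle/z_j^2 .
\]
We use the latter notation in the scanning experiment as well.

\begin{lemma}\label{l3}
Let $z+sw$ have positive coordinates for $s\in[s_-,s_+]$, where $s_-<0<s_+$. In the regression experiment let $w$ be not proportional to $z$; in the scanning experiment let $w=e_j$. Then there are a control and a stopping time, with all $N_i<\infty$, such that
\[
z_iZ^i_t=z_i+S_tw_i,\qquad t\le\tau,
\]
where $S$ is a continuous $P$-martingale started at $0$ and stopped at $s_-$ or $s_+$. If $\phi''(s)=G(z+sw;w)$, then
\begin{equation}\label{segcost}
\sum_ic_iz_iN_i=2\big(E\phi(S_\tau)-\phi(0)\big).
\end{equation}
In the regression experiment, $Q(m(X_t))=1$ for $t\le\tau$.
\end{lemma}

\begin{proof}
Let $\delta_i(s)=w_i/(z_i+sw_i)$. For regression, put $\sigma(s)=Q(\delta(s))^{-1/2}$ and $x(s)=\sigma(s)\sum_i\delta_i(s)g_i$. For scanning, put $\sigma(s)=a_j(z_j+s)$ and $x(s)=x_j$. In both cases $\sigma$ is smooth and positive, and $b(s)=m_i(x(s))-\sigma(s)\delta_i(s)$ does not depend on $i$.

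Solve $dS=\sigma(S)\,dB$ up to the exit time $\tau$, which has finite mean, and take $X=x(S)$, $b=b(S)$. Then $1+Sw_i/z_i$ is bounded and solves the equation for $Z^i$. The left-hand side of (\ref{segcost}) is
\[
E\int_0^\tau\langle c,z+S_tw\rangle\,dt=E\int_0^\tau\phi''(S_t)\sigma^2(S_t)\,dt,
\]
and It\^o's formula completes the proof.
\end{proof}

\section{STRUCTURE OF THE MINIMAL LAGRANGE FUNCTION}\label{s4}

In this section the experiment is either regression or scanning. We suppose that {\em the leader test solves Problem I for given weights $c$ and column levels (\ref{col})}, and we draw consequences.

By initial randomization, the set of vectors $(N_c,(\alpha_{ij})_{i\ne j})$ of procedures with $N_c<\infty$ is convex. A leader test with smaller levels satisfies (\ref{col}) strictly. By the Kuhn--Tucker theorem, there are therefore $\lambda_{ij}\ge0$ such that the leader test minimizes the Lagrange function $N_c+\sum_{i\ne j}\lambda_{ij}\alpha_{ij}$ of \cite{Nov}. For positive $z$ let
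\[
V(z)=\inf\sum_iz_i\Big(c_iN_i+\sum_{j\ne i}\lambda_{ij}\alpha_{ij}\Big),\qquad F=-V/2,
\]
the infimum being taken over all procedures. Then $F$ is convex and homogeneous. Stopping at once shows that
\begin{equation}\label{stop}
0\le V(z)\le\sum_{j\ne i}\lambda_{ji}z_j\quad\text{for every }i .
\end{equation}
Let $z(i,\xi)=\one+(\xi-1)e_i$.

\begin{lemma}\label{l4}
The function $F$ is $C^1$. For $z,w,\phi$ as in Lemma \ref{l3}, the function $F(z+sw)-\phi(s)$ is concave. On the segment $z(i,\xi)$, $1\le\xi\le\rho_i$, with $w=e_i$, it is affine. At $z(i,\rho_i)$ the second inequality in (\ref{stop}) is an equality.
\end{lemma}

\begin{proof}
Run the procedure of Lemma \ref{l3}, and continue from each endpoint with a nearly optimal procedure. This gives
\begin{equation}\label{dpp}
V(z)\le2E\phi(S_\tau)-2\phi(0)+EV(z+S_\tau w),
\end{equation}
which is the asserted concavity. Since $F$ is also convex, its left and right partial derivatives coincide. A convex function having all partial derivatives on an open convex set is $C^1$ there \cite[Section 25]{Ro}.

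Let $1\le\xi\le\rho_i$. With positive probability the leader test reaches the state in which $Z$ is proportional to $z(i,\xi)$. By the strong Markov property, its continuation from the first such moment is a fixed procedure. This procedure attains $V(z(i,\xi))$, since otherwise replacing it would decrease the Lagrange function.

For $\xi=\rho_i$ the continuation is the immediate acceptance of $H_i$, which gives the last assertion. Inside the segment the leader test uses the constant control $x_i$, as does the procedure of Lemma \ref{l3}. Hence (\ref{dpp}) is an equality for all its subsegments, and $F-\phi$ is affine there.
\end{proof}

\begin{lemma}\label{l5}
There are real numbers $\nu_{ij}=\nu_{ji}$, $i\ne j$, such that, with $\mu_{ij}=c_ir_j-\nu_{ij}$,
\begin{equation}\label{grad}
\frac{d}{d\xi}F_i(z(i,\xi))=r_i\frac{c_i\xi+1-c_i}{\xi^2},\qquad
\frac{d}{d\xi}F_j(z(i,\xi))=-\frac{r_ic_j}{\xi}-\mu_{ij}
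\end{equation}
for $1<\xi<\rho_i$ and $j\ne i$, and
\begin{equation}\label{rows}
\sum_{j\ne i}\mu_{ij}=c_ir_i .
\end{equation}
\end{lemma}

\begin{proof}
The first formula in (\ref{grad}) is contained in Lemma \ref{l4}. Fix $i\ne j$. Let $z_i=\xi$, $z_j=\eta$, let the other coordinates be $1$, and put $c'=1-c_i-c_j$. Consider
\[
\Delta(\xi,\eta)=F(z)-r_i(c_i\xi-c_j\eta-c')\log\xi-r_j(c_j\eta-c_i\xi-c')\log\eta .
\]
The subtracted expression has second derivatives $G(z;e_i)$ in $\xi$ and $G(z;e_j)$ in $\eta$. By Lemma \ref{l4}, $\Delta$ is $C^1$, concave in each variable separately, and affine on $[1,\rho_i]\times\{1\}$ and on $\{1\}\times[1,\rho_j]$. After subtracting an affine function, we may suppose that it vanishes on these two segments.

On $[1,\rho_i]$, the derivative $\Delta_\eta(\cdot,1)$ is the limit of $\Delta(\cdot,\eta)/(\eta-1)$ as $\eta\to1$. These quotients are concave for $\eta>1$ and convex for $\eta<1$, so the limit is affine. It vanishes at $\xi=1$. Thus, for some numbers $\nu_{ij}$ and $\nu_{ji}$,
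\[
\Delta_\eta(\xi,1)=\nu_{ij}(\xi-1)\quad\text{and, similarly,}\quad\Delta_\xi(1,\eta)=\nu_{ji}(\eta-1).
\]
Concavity in $\xi$ gives $\Delta(\xi,\eta)\le\nu_{ji}(\xi-1)(\eta-1)$ for $1\le\eta\le\rho_j$. Dividing by $\eta-1$ and letting $\eta\downarrow1$, we get $\nu_{ij}\le\nu_{ji}$. Exchanging $i$ and $j$ gives equality.

Substituting the definition of $\Delta$ in the formula for $\Delta_\eta(\xi,1)$ yields the second formula in (\ref{grad}). Finally, differentiate Euler's identity $F=\xi F_i+\sum_{j\ne i}F_j$ along $z(i,\xi)$. With (\ref{grad}), this gives (\ref{rows}).
\end{proof}

\section{SOLUTION OF THE CONDITIONAL PROBLEMS}\label{s5}

\subsection{The Regression Experiment}

\begin{theorem}\label{tortho}
In the regression experiment, let weights $c$ and column levels (\ref{col}) be given. The leader test solves Problem I if and only if $\sum_ic_i\theta_i$ is an orthocenter of the simplex $\theta_1\dots\theta_k$. In that case
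\begin{equation}\label{value}
\min N_c=2\sum_{j=1}^k\frac{c_ju_j+(1-c_j)v_j}{a_j^2},
\end{equation}
where the $a_j$ are the lengths of the altitudes and $u_j,v_j$ are given by (\ref{uv}).
\end{theorem}

\begin{proof}
The point $\theta_i+sg_i$ of the $i$-th altitude has barycentric coordinates $1+sr_i$ and $sQ_{ij}$, $j\ne i$. So $\sum c_i\theta_i$ is an orthocenter if and only if
\begin{equation}\label{ortho}
r_ic_j=-(1-c_i)Q_{ij}\quad\text{for all }i\ne j .
\end{equation}

{\em Sufficiency.} Suppose first that all $c_i<1$, and put $y_i=r_i/(1-c_i)$. By (\ref{ortho}) and the symmetry of $Q$, we have $y_ic_j=y_jc_i$. So $y_i=\kappa c_i$ with $\kappa=\sum y_j$. Thus all $c_i>0$,
\[
r_i=\kappa c_i(1-c_i),\qquad Q_{ij}=-\kappa c_ic_j\quad(i\ne j),
\]
that is, $Q=\kappa\Var_c$. By (\ref{Q}), Corollary \ref{c1} applies. Its bound is the right-hand side of (\ref{value}), which the leader test attains by (\ref{asn}).

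Suppose now that $c_1=1$, say. Then (\ref{ortho}) gives $Q_{ij}=0$ for distinct $i,j\ge2$, so
\begin{equation}\label{right}
Q(\delta)=\sum_{j\ge2}r_j(\delta_j-\delta_1)^2 .
\end{equation}
By (\ref{Q}) and (\ref{pair}),
\[
N_1\ge2\sum_{j\ge2}r_jJ_1(1,j)\ge2\sum_{j\ge2}r_j(u_1+v_j).
\]
Both inequalities are equalities for the leader test.

{\em Necessity.} Let $F$ be as in Section \ref{s4}. Fix $j\ne i$ and $z=z(i,\xi)$ with $1<\xi<\rho_i$. Let $G_{ij}=\langle c,z\rangle Q_{ij}/(z_iz_j)$ be the entries of the quadratic form $G(z;\cdot)$. For fixed real $\eta$ and $s\to0$, put $z'=z+se_i$ and $z''=z+s\eta e_j$. By convexity,
\[
F(z'')\ge F(z)+s\eta F_j(z).
\]
Apply the concavity in Lemma \ref{l4} to the line through $z'$ and $z''$. (If these points are proportional, it holds by homogeneity.) We get
\[
F(z'')\le F(z')-sF_i(z')+s\eta F_j(z')+\tfrac12s^2(G_{ii}-2\eta G_{ij}+\eta^2G_{jj})+o(s^2).
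\]
By (\ref{grad}), $F(z')-sF_i(z')=F(z)-\frac12s^2G_{ii}+o(s^2)$. Comparing the two bounds and dividing by $s^2$, we obtain
\[
0\le\eta\Big(-\frac{r_ic_j}{\xi}-\mu_{ij}-G_{ij}\Big)+\frac12\eta^2G_{jj}.
\]
This holds for all $\eta$, so the coefficient of $\eta$ is zero:
\[
-\frac{r_ic_j}{\xi}-\mu_{ij}=Q_{ij}\Big(c_i+\frac{1-c_i}{\xi}\Big),\qquad1<\xi<\rho_i .
\]
Equating the coefficients of $1/\xi$ gives (\ref{ortho}).
\end{proof}

\begin{remark}\rm
The theorem applies to any three hypotheses forming a non-obtuse triangle. For any $k$, it applies to non-zero orthogonal signals $\theta_j$ of arbitrary lengths. In that case
\[
Q(\delta)=\min_b\sum_j|\theta_j|^{-2}(\delta_j-b)^2=\kappa\Var_c(\delta),\qquad \kappa=\sum_j|\theta_j|^{-2},\quad c_j=\frac{|\theta_j|^{-2}}{\kappa}.
\]
Consequently the general bound (\ref{bound}) is attained, by a suitable experiment, for every $k$, $c$, $\kappa$ and all column levels.
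\end{remark}

\subsection{The Average Sample Number Under One Hypothesis}

The main criterion of \cite{Nov} is $N_1$. It corresponds to an orthocenter at the vertex $\theta_1$, and in this case column levels are not needed. For a stochastic $k\times k$ matrix $p$ let
\[
M(p)=2\sum_{j\ge2}\frac1{|\theta_j-\theta_1|^2}\sum_{n=1}^kp_{1n}\log\frac{p_{1n}}{p_{jn}},
\]
with the usual conventions for zero entries.

\begin{theorem}\label{tvertex}
In the regression experiment, let the vectors $\theta_j-\theta_1$, $j\ge2$, be orthogonal. Then in each of Problems I and II the minimum of $N_1$ is attained. It equals the minimum of the convex function $M$ over the stochastic matrices satisfying the constraints of that problem.

In Problem II, if $\bar\beta_1+\bar\beta_j<1$ for all $j\ge2$, then
\begin{equation}\label{PII}
\min N_1=\sum_{j\ge2}\frac2{a_j^2}\Big(p_j\log\frac{p_j}{1-\bar\beta_j}+(1-p_j)\log\frac{1-p_j}{\bar\beta_j}\Big),
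\end{equation}
where $a_j=|\theta_j-\theta_1|$,
\[
p_j=\frac{1-\bar\beta_j}{1-\bar\beta_j+\bar\beta_j\exp(\lambda a_j^2)},
\]
and $\lambda>0$ is the unique root of $\sum_{j\ge2}p_j=\bar\beta_1$.
\end{theorem}

\begin{proof}
Here $g_j=(\theta_j-\theta_1)/a_j^2$ for $j\ge2$, so (\ref{right}) holds. By (\ref{Q}), (\ref{ito}) and (\ref{jensen}), every procedure satisfies
\begin{equation}\label{NM}
N_1\ge2\sum_{j\ge2}r_jJ_1(1,j)\ge M((\alpha_{ij})).
\end{equation}

Let $p$ be a stochastic matrix with positive columns $w^1,\dots,w^k$. Put $z^n=w^n+\dots+w^k$, so that $z^1=\one$. At stage $n=1,\dots,k-1$, apply Lemma \ref{l3} to the segment with endpoints $2w^n$ and $2z^{n+1}$, starting from its midpoint $z^n$. At the first endpoint accept $H_n$; at the second go to the next stage. Under $H_i$ the first outcome has probability $w^n_i/z^n_i$. If the endpoints are proportional, this probability does not depend on $i$, and we use a lottery instead of observations. After the last stage accept $H_k$.

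This procedure has $\alpha_{in}=p_{in}$ and $Q(m(X_t))=1$, and $Z_\tau$ is proportional to $w^n$ on $\{d=n\}$. Since $N_1<\infty$, Wald's identity gives $J_1(1,j)=E_1\log(Z^1_\tau/Z^j_\tau)$. Hence $N_1=M(p)$.

The feasible matrices form a compact convex set. All have a positive diagonal, and some are positive. The function $M$ is lower semicontinuous, so it has a minimizer $p$, with $M(p)<\infty$. We show that $p$ is positive. If $p_{1n}=0$, then $n\ge2$; let us move $p$ towards a positive feasible matrix. The term $p_{1n}\log(p_{1n}/p_{nn})$ has right derivative $-\infty$. By convexity, no term has right derivative $+\infty$. This contradicts minimality. So the first row is positive, and $M(p)<\infty$ makes all the rows positive. The first assertion follows.

In Problem II, merge all the decisions other than $j$ in the $j$-th term of $M$, and use $p_{1j}\le\bar\beta_1<1-\bar\beta_j\le p_{jj}$. This bounds $M(p)$ below by the right-hand side of (\ref{PII}) with $p_{1j}$ in place of $p_j$. The stated $p_j$ satisfy the Kuhn--Tucker conditions for this convex function under $\sum_{j\ge2}p_{1j}\le\bar\beta_1$. The bound is attained by the first row $(1-\bar\beta_1,p_2,\dots,p_k)$ and, for $j\ge2$, by $p_{jj}=1-\bar\beta_j$ and $p_{jn}=\bar\beta_jp_{1n}/(1-p_j)$, $n\ne j$.
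\end{proof}

The summation of divergences over orthogonal alternatives in (\ref{NM}) is a familiar device in adaptive sensing \cite{AC}. The idea of expressing the sampling cost through the terminal likelihoods alone is developed in \cite{MS}.

\subsection{The Scanning Experiment}

With only $k$ controls, one and the same test can be optimal for many weights.

\begin{theorem}\label{tscan}
In the scanning experiment with weights $c$, the leader test solves Problem I for all column levels if and only if there are numbers $\nu_{ij}=\nu_{ji}$, $i\ne j$, such that
\begin{equation}\label{cone}
0\le\nu_{ij}\le c_ir_j,\qquad\sum_{j\ne i}\nu_{ij}=c_i\Big(\sum_{j\ne i}r_j-r_i\Big)\quad\text{for all }i .
\end{equation}
The minimum is then given by (\ref{value}).
\end{theorem}

\begin{proof}
With $\mu_{ij}=c_ir_j-\nu_{ij}$, condition (\ref{cone}) says that $\mu_{ij}\ge0$, $\nu_{ij}\ge0$ and (\ref{rows}) holds.

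{\em Sufficiency.} Put $t_{ij}=\frac12a_j^2E_iT_j$. Then
\[
\frac12N_c=\sum_{i,j}c_ir_jt_{ij}=\sum_{i\ne j}\mu_{ij}(t_{ii}+t_{ij})+\sum_{i<j}\nu_{ij}(t_{ij}+t_{ji}).
\]
The expressions in parentheses are the left-hand sides of (\ref{pair}) and (\ref{edge}). By Theorems \ref{t1} and \ref{t2}, the leader test minimizes each of them.

{\em Necessity.} Take all $\alpha_j=1/(\rho+k-1)$, so that $\rho_j=\rho$, and let $\rho\to\infty$. For each $\rho$, Section \ref{s4} provides $\lambda_{ij}$, $F$, $\mu_{ij}$ and symmetric $\nu_{ij}$ satisfying (\ref{rows}). The constants in the estimates below do not depend on $\rho$.

Since (\ref{stop}) is an equality at $z(i,\rho)$ and $F$ is differentiable,
\[
F_i(z(i,\rho))=0,\qquad F_j(z(i,\rho))=-\lambda_{ji}/2\quad(j\ne i).
\]
The first formula in (\ref{grad}) now gives $F_i(\one)=O(\log\rho)$ for all $i$. The second then gives
\begin{equation}\label{lam}
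\lambda_{ji}/2=\mu_{ij}(\rho-1)+O(\log\rho).
\end{equation}
As $\lambda_{ji}\ge0$, we get $\mu_{ij}\ge-o(1)$. By (\ref{rows}) the $\mu_{ij}$ are bounded, and so all the multipliers are $O(\rho)$.

Let $z^*$ have coordinates $z^*_i=\rho$, $z^*_j=\rho^2$, and $1$ elsewhere. Since $V$ is non-negative and concave, (\ref{stop}) gives
\[
V_j(z^*)\le\frac{V(z^*)}{\rho^2}\le\frac1{\rho^2}\sum_{l\ne j}\lambda_{lj}z^*_l=O(1).
\]
By the concavity in Lemma \ref{l4} in the direction $e_j$,
\[
F_j(z^*)-F_j(z(i,\rho))\le\int_1^{\rho^2}r_j\frac{c_i\rho+c_j\eta+1}{\eta^2}\,d\eta\le c_ir_j\rho+O(\log\rho).
\]
Hence $\lambda_{ji}/2\le c_ir_j\rho+O(\log\rho)$. With (\ref{lam}), this gives $\nu_{ij}\ge-o(1)$. Any limit point of $(\nu_{ij})$ therefore satisfies (\ref{cone}).
\end{proof}

\begin{corollary}\label{cww}
Consider the scanning experiment.

(a) Let $a_1=\dots=a_k$. Under (\ref{col}), the leader test minimizes simultaneously the $k$ sums
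\[
\sum_{i\ne l}N_i,\qquad l=1,\dots,k .
\]
It minimizes $N_c$ for all column levels if and only if $\max_ic_i\le1/(k-1)$.

(b) Let $k\ge3$. The weights for which the leader test is optimal at all column levels form a set with non-empty interior in the simplex of weights if and only if
\begin{equation}\label{polygon}
a_i^{-2}<\sum_{j\ne i}a_j^{-2}\quad\text{for all }i .
\end{equation}
\end{corollary}

\begin{proof}
(a) We may take all $r_i=1$. From (\ref{cone}),
\[
(k-2)c_i=\sum_{j\ne i}\nu_{ji}\le1-c_i,
\]
so $c_i\le1/(k-1)$. Conversely, the uniform weights on $\{i:i\ne l\}$ satisfy (\ref{cone}), with $\nu_{ij}=1/(k-1)$ for $i,j\ne l$ and $\nu_{il}=0$. Any $c$ with $\max c_i\le1/(k-1)$ is a convex combination of these, with coefficients $1-(k-1)c_l$.

(b) Let $d_i=\sum_{j\ne i}r_j-r_i$. Condition (\ref{cone}) is homogeneous in $(c,\nu)$, so we may ignore the normalization of $c$. If all $d_i>0$, take $\nu_{ij}=r_ir_j$ and $c_i=\sum_{j\ne i}\nu_{ij}/d_i>r_i$. Then (\ref{cone}) holds with strict inequalities. For $k\ge3$, the linear map taking symmetric arrays $(\nu_{ij})_{i\ne j}$ to their row sums is onto $\mathbb R^k$. So (\ref{cone}) can be satisfied for all nearby $c$.

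Conversely, let (\ref{cone}) hold with all $c_i>0$. Then all $d_i\ge0$. If, say, $d_1=0$, then all $\nu_{1j}=0$ and $d_2=2\sum_{j\ge3}r_j$. But (\ref{cone}) for $i=2$ then gives $d_2\le\sum_{j\ge3}r_j$, a contradiction.
\end{proof}

For $k=2$, part (a) is the Wald--Wolfowitz theorem for the Wiener process. For $k\ge3$, it shows that sums of fewer than $k-1$ average sample numbers are not minimized by the leader test at all levels.

\section{DISCRETE TIME, AN EXAMPLE AND DISCUSSION}\label{s6}

In the first two subsections we use the discrete-time procedures of \cite{Nov}, terminating under every hypothesis. The responses are independent given the controls, and $N_i$ and $T_j$ count observations.

\subsection{Normal Responses}

\begin{theorem}\label{tnormal}
Suppose that the leader test solves Problem I in the model (\ref{model}) for weights $c$ and column levels (\ref{col}), with minimum $N^*$. Let $N^\varepsilon$ be the infimum of $N_c$ in the same problem for discrete-time normal responses with means $\varepsilon m_i(X_n)$ and variance $1$. Then $\varepsilon^2N^\varepsilon\ge N^*$ for every $\varepsilon>0$, and $\varepsilon^2N^\varepsilon\to N^*$ as $\varepsilon\to0$.
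\end{theorem}

\begin{proof}
One such response is equivalent to an increment of (\ref{model}) over time $\varepsilon^2$ with a constant control. This gives the inequality.

For the limit, fix $h>0$ and use $x_1,\dots,x_k,x_1,\dots$ in turn. In a turn of $x_j$, compute the log-likelihood ratio of $H_j$ to the other hypotheses from the data of this turn only. If it reaches $\log\rho_j$, accept $H_j$. If it falls to $-h$ or below, start the next turn.

In continuous time, a turn of $x_j$ ends in acceptance with probability
\[
p_j=\frac{1-e^{-h}}{\rho_j-e^{-h}}\sim\frac{h\alpha_j}\gamma\qquad(h\to0)
\]
under $H_i$, $i\ne j$, and with probability $\rho_jp_j$ under $H_j$. By Wald's identity, the respective mean lengths of the turn are asymptotic to $2r_jv_jh/\gamma$ and $2r_ju_jh/\gamma$. The turns are independent, and a full cycle ends the experiment with probability $\sim h/\gamma$. So $\alpha_{ij}\to\alpha_j$ and $N_i$ tends to (\ref{asn}).

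For fixed $h$, let us observe each turn only on a grid of step $\varepsilon^2$. As $\varepsilon\to0$, its length and outcome converge almost surely, because a Wiener path crosses a boundary immediately after reaching it. The lengths have uniformly exponential tails. Hence all the characteristics converge. To satisfy (\ref{col}), start with slightly smaller levels and use the continuity of (\ref{asn}).
\end{proof}

\subsection{Binary Responses}

For binary responses the simultaneous optimality is exact in discrete time. Let the control be $x\in\{1,\dots,k\}$ and let $Y=\pm1$. Under $H_i$, let the probability of $Y=1$ be $p$ if $x=i$, and $q=1-p$ otherwise, where $1/2<p<1$.

Fix integers $h_1,\dots,h_k\ge1$. The {\em cyclic test} uses the controls $1,\dots,k,1,\dots$ in turn. A turn of $j$ lasts until the sum of its responses is $-1$ or $h_j$. In the latter case the test stops and accepts $H_j$. Let $\alpha^*_{ij}$ be its acceptance probabilities.

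\begin{theorem}\label{tbinary}
Among all procedures with $\alpha_{ij}\le\alpha^*_{ij}$ for all $i\ne j$, the cyclic test minimizes simultaneously the $k$ sums $\sum_{i\ne l}N_i$, $l=1,\dots,k$.
\end{theorem}

\begin{proof}
We have
\[
\sum_{i\ne l}N_i=\sum_{i\ne l}E_i(T_i+T_l)+\sum_{i<j;\ i,j\ne l}(E_iT_j+E_jT_i).
\]
So it suffices to show that the cyclic test minimizes $E_i(T_i+T_j)$ and $E_iT_j+E_jT_i$ for all $i\ne j$.

Take the reference measure under which $Y=1$ always has probability $q$. Then $Z^i_n=(p/q)^{S^i_n}$, where $S^i_n$ is the sum of the responses to control $i$. Let
\[
A=D(p,q)+D(q,p),\qquad\omega=\frac{D(p,q)-D(q,p)}{2(p-q)}\ge0,
\]
and define two convex homogeneous functions
\[
F^{(1)}=D/A,\qquad F^{(2)}(z_1,z_2)=\big(\Psi(z_1,z_2)+\omega|z_1-z_2|\big)/A .
\]
An observation with control $i$ or $j$ increases $F^{(1)}(Z^i,Z^j)$ in conditional mean by $Z^i$. It increases $F^{(2)}(Z^i,Z^j)$ in conditional mean by $Z^i\wedge Z^j$. For $Z^i\ne Z^j$ this holds because one step cannot reverse their order. For $Z^i=Z^j$ it holds because $2F^{(2)}(p,q)=1$. Other controls change neither function. Summing and using Fatou's lemma, we get
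\begin{equation}\label{disc}
\begin{aligned}
E_i(T_i+T_j)&\ge E[F^{(1)}(Z^i_\tau,Z^j_\tau);\ \tau<\infty],\\
E_iT_j+E_jT_i&\ge E[F^{(2)}(Z^i_\tau,Z^j_\tau);\ \tau<\infty].
\end{aligned}
\end{equation}
The cyclic test always uses a control with the largest likelihood. Its likelihood ratios are bounded, so for either function $F$,
\[
E[F(Z^i_n,Z^j_n);\ \tau>n]\le\text{const}\cdot P_i(\tau>n)\to0 .
\]
Hence it attains equality in (\ref{disc}).

For the cyclic test, $Z^i_\tau/Z^j_\tau$ takes a single value $\zeta_n$ on $\{d=n\}$. We have $\zeta_i\ge p/q$, $\zeta_j\le q/p$, and $q/p\le\zeta_n\le p/q$ for the other $n$. Let $F$ be either of the two functions. Choose a subgradient $(f_n,f'_n)$ of $F$ at $(\zeta_n,1)$, depending only on $\zeta_n$. By convexity and homogeneity, $f_i\ge f_n$ and $f_j'\ge f_n'$ for all $n$. Also $F(z_1,z_2)\ge f_nz_1+f'_nz_2$, with equality if $z_1/z_2=\zeta_n$. So for any procedure the corresponding right-hand side of (\ref{disc}) is at least
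\[
f_i+f'_j-\sum_{n\ne i}(f_i-f_n)\alpha_{in}-\sum_{n\ne j}(f'_j-f'_n)\alpha_{jn},
\]
with equality for the cyclic test. This expression does not decrease when the error probabilities decrease, which completes the proof.
\end{proof}

\subsection{An Example}

Consider regression in the plane with $\theta_1=(0,0)$, $\theta_2=(4,0)$ and $\theta_3=(1,3)$. The orthocenter is
\[
(1,1)=\tfrac12\theta_1+\tfrac16\theta_2+\tfrac13\theta_3 .
\]
The isolating controls are $x_1=(-1,-1)/\sqrt2$, $x_2=(3,-1)/\sqrt{10}$ and $x_3=(0,1)$, and $(r_1,r_2,r_3)=(9,5,8)/72$.

Let all six error probabilities be bounded by $0.01$. The leader test stops when one likelihood is $98$ times each of the other two. By (\ref{asn}),
\[
(N_1,N_2,N_3)\approx(1.215,\ 0.926,\ 1.142).
\]
By Theorem \ref{tortho}, it minimizes $3N_1+N_2+2N_3$ over all procedures with controls in the unit disc which meet these bounds. Up to a constant factor, this is the only weighted sum that it minimizes.

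\subsection{Concluding Remarks}

\begin{remark}\rm
The leader test follows the largest likelihood, and its construction does not involve the weights. For non-uniform $c$ it therefore differs from the rule following the largest posterior probability, and Corollary \ref{cww} does not conflict with the counterexamples of \cite{ERZ}.
\end{remark}

\begin{remark}\rm
For many hypotheses, almost all of the bound (\ref{bound}) comes from triples. Take $c_j=1/k$ and $\alpha_j=\beta/(k-1)$ with fixed $\beta\in(0,1)$, and let $k\to\infty$. Divided by $\kappa$, the bound tends to $2(1-\beta)$, while the part contributed by Wald's inequality (\ref{pair}) is $O(k^{-1}\log k)$.
\end{remark}

\begin{remark}\rm
When $\sum c_i\theta_i$ is not an orthocenter, Theorem \ref{tortho} shows that the leader test can be improved, but it does not identify the optimal procedure. For an orthocenter inside the simplex, we have solved Problem I only for column levels. These cases remain open.
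\end{remark}

\end{document}
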